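# Monotone Cubic B-Splines on Plateaus and Slopes: Exact Flatness, Limit Laws and Confidence Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive pointwise limit distributions for cubic B-splines fitted with ordered coefficients and a roughness penalty, including cases where the constraint stays active in the limit. On a plateau of the true curve, the quadratic penalty acts as a penalty on the range of the fit, with an explicit constant. The fit is therefore exactly constant there with a probability whose limit has a closed form. It converges at the parametric rate when bias and variance are balanced globally. Under heavier smoothing, it carries a bias from the edges across the whole plateau, and percentile bootstrap bands have limiting coverage zero unless the two edges are equally steep. Where the curve has positive slope, the limit passes from Chernoff's distribution to the normal one through an obstacle problem driven by white noise. These results give a pointwise confidence band, computed from a single fit, that is asymptotically exact on both plateaus and slopes.

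## 1 Introduction

Many monotone curves alternate between rising and resting, as growth curves do between spurts and dose response curves do between phases. Such curves are commonly fitted by splines whose coefficients are constrained to be ordered (Ramsay, 1988; Meyer, 2008; Pya and Wood, 2015). Wang, Fan, Li and Liu (2023) studied the cubic version with the usual roughness penalty. They bounded its average error, proposed percentile bootstrap bands, and trained a neural-network generator to speed up the repeated fits. Their analysis leaves open the sampling distribution of the fit, and hence the coverage of the bands.

Global rates for constrained splines were given by Mammen and Thomas-Agnan (1999) and Meyer (2008). Lebair and Shen (2015) obtained uniform bounds when the order of the spline equals that of the constrained derivative. For strictly increasing curves, Pal and Woodroofe (2007), Wang and Shen (2010) and Shen and Wang (2011) found limit distributions for grouped estimators and first-order penalties.

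More is known without smoothing. Isotonic estimators have Chernoff's limit at points of positive slope (Brunk, 1970) and converge at the parametric rate on flat regions (Carolan and Dykstra, 1999). Tang, Banerjee and Kosorok (2012) found a transition between normal and Chernoff limits for current status data on a grid. Dette, Kroll and Volgushev (2026) studied monotone rearrangements when the truth is flat.

The monotone cubic spline has neither the min-max formula of isotonic regression nor the linearity of the smoothing spline. To our knowledge, its limit distribution has not been derived when the constraint and the second-order penalty both matter. We show that they interact in a way that neither parent method suggests. The penalty removes all the steps that isotonic regression would place on a plateau, while the constraint spreads a local smoothing bias over the entire plateau.

Section 2 gives an approximate characterization of the fit (Section 2.2) and the limit laws on plateaus (Section 2.3) and slopes (Section 2.4). Section 3 treats confidence bands, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

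## 2 Monotone Cubic B-spline

### 2.1 Preliminary

We observe $y_i=f(x_i)+\sigma\varepsilon_i$, $i=1,\dots,n$. The function $f$ is non-decreasing on $[0,1]$, $\sigma>0$, and the $\varepsilon_i$ are i.i.d. with mean zero and variance one. Let $B_j$ be the cubic B-splines with knots $\xi_j=j/K$, $j=0,\dots,K$. The monotone spline $\hat f=\sum_j\hat\gamma_jB_j$ minimizes

$$
\sum_{i=1}^n\{y_i-\hat f(x_i)\}^2+\lambda\int_0^1\hat f''(x)^2dx\qquad\text{subject to }\hat\gamma_{j-1}\le\hat\gamma_j\text{ for all }j.
$$

Both $K$ and $\lambda\ge0$ may depend on $n$, and $K$ may be arbitrarily large. If there are several minimizers, any measurable choice is allowed. Define the bandwidth

$$
h=\max\{1/K,\ (\lambda/n)^{1/4}\}.
$$

All asymptotic statements assume $h\to0$ and the following condition.

**Assumption 1 (Nearly uniform design).** The design is deterministic, and $\nu=n^{-1}\sum_i\delta_{x_i}$ satisfies $\nu(I)/|I|\to1$ uniformly over intervals $I\subset[0,1]$ with $|I|\ge n^{-1/2}$.

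This holds for equally spaced points, and almost surely for i.i.d. uniform points.

### 2.2 Characterization of Solutions

Call $x$ a *point of increase* of a non-decreasing function if the function is not constant on any neighborhood of $x$. Define the cumulative residual

$$
R(x)=\frac1n\sum_{x_i\le x}\{y_i-\hat f(x_i)\}.
$$

For isotonic regression, $R$ is nonnegative and vanishes where the fit increases. The spline satisfies both properties up to a local error.

**Proposition 1.** *For any data, $K$ and $\lambda$, let $\rho\ge h$, $x\in[6\rho,1-6\rho]$ and $\omega(x)=\rho\{\hat f(x+6\rho)-\hat f(x-6\rho)\}$.*

- *There is $x'$ with $|x'-x|\le6\rho$ and $R(x')\ge-16\,\omega(x)$.*
- *If $x$ is a point of increase of $\hat f$, there is $x'$ with $|x'-x|\le6\rho$ and $R(x')\le16\,\omega(x)$.*

The reason is that the increments of $\hat\gamma$ solve a discrete obstacle problem with a maximum principle. The second statement adapts the classical non-degeneracy argument for such problems (Caffarelli, 1998).

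### 2.3 Limit Laws on a Plateau

**Assumption 2 (Plateau).** The function $f$ is constant on $[a,b]$, where $0<a<b<1$. For some $\beta\in[1,3]$ and $c_-,c_+>0$,

$$
f(a)-f(a-t)\sim c_-t^\beta,\qquad f(b+t)-f(b)\sim c_+t^\beta\qquad(t\downarrow0).
$$

This includes linear, quadratic and cubic edges. Put

$$
\eta=\Gamma(\beta+1)\,e^{-(3-\beta)\pi/4}.
$$

**Theorem 1.** *Suppose that Assumption 2 holds and $\sqrt n\,h^{\beta+1}/\sigma\to\theta\in[0,\infty]$. If $\theta>0$, suppose also that $Kh\to\infty$, so that the penalty determines the bandwidth. Let $x_0\in(a,b)$.*

- **Exact flatness.**
$$
\Pr\big(\hat f\text{ is constant on }[a+9h,\,b-9h]\big)\to1-\exp\Big(-\frac{2\theta^2\eta^2c_-c_+}{b-a}\Big).
$$
- **Parametric rate.** *If $\theta<\infty$, then*
$$
\sqrt n\,\{\hat f(x_0)-f(x_0)\}/\sigma\ \xrightarrow{d}\ \mathcal C'(x_0).
$$
*Here $\mathcal C$ is the greatest convex minorant on $[a,b]$ of a standard Brownian motion whose values at $a$ and $b$ have been lowered by $\theta\eta c_-$ and $\theta\eta c_+$.*
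- **Long-range bias.** *If $\theta=\infty$, then*
$$
\frac{\hat f(x_0)-f(x_0)}{h^{\beta+1}}\ \xrightarrow{p}\ \frac{\eta\,(c_--c_+)}{b-a}.
$$

*The parameters $K$ and $\lambda$ may depend on the data, provided that the conditions on them hold in probability.*

For $\theta=0$ we recover the limit of isotonic regression. For $0<\theta<\infty$, the limit is the isotonic fit $g$ to white noise under the linear penalty $\theta\eta\{c_+g(b)-c_-g(a)\}$. Penalties of this kind were introduced deliberately by Woodroofe and Sun (1993) and Wu, Meyer and Opsomer (2015). Here the roughness penalty produces one at the unknown ends of each plateau.

**Remark 1.** The intermediate case is the natural one. The edges contribute an integrated squared bias of order $h^{2\beta+1}$, and balancing it against the variance $1/(nh)$ gives $0<\theta<\infty$. For linear edges this means a fixed $\lambda$, and the probability of exact flatness tends to

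$$
1-\exp\Big\{-\frac{2e^{-\pi}\lambda c_-c_+}{\sigma^2(b-a)}\Big\}.
$$

**Remark 2.** A correct constraint can worsen the pointwise rate. The weights of the classical smoothing spline decay exponentially on the scale $h$ (Silverman, 1984; Nychka, 1995). With $h=n^{-1/9}$, its error inside a plateau is therefore of order $n^{-4/9}$. For unequal linear edges, Theorem 1 shows that the error of the monotone spline has exact order $n^{-2/9}$.

### 2.4 Limit Laws on a Slope

Measure distance from a point $x_0$ in units of $h$. Along a subsequence,

$$
1/(Kh)\to\delta,\qquad\lambda/(nh^4)\to\mu,\qquad Kx_0-\lfloor Kx_0\rfloor\to\phi,\tag{1}
$$

where $\max(\delta,\mu)=1$. If $\delta>0$, let $B_j$ now denote the cubic B-splines on $\mathbb R$ centered at the knots $(j-\phi)\delta$, and let $I_j=\sum_{k\ge j}B_k$.

**Definition 1.** Let $Y$ be continuous on $\mathbb R$. A pair $(g,R)$ *solves $\mathcal P(Y)$* if $R(t)-Y(t)+\int_0^tg$ is constant and the following holds.

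- If $\delta=0$: $g''$ is locally Lipschitz, $g'\ge0$, and $\Lambda=R-g'''$ satisfies $\Lambda\ge0$ and $\Lambda g'=0$ almost everywhere.
- If $\delta>0$: $g=\sum\gamma_jB_j$ has ordered coefficients, and $\Lambda_j=\int(R-\mu g''')I_j'$ satisfies $\Lambda_j\ge0$ and $\Lambda_j(\gamma_j-\gamma_{j-1})=0$.

Let $H$ be the equivalent kernel of the unconstrained problem. If $\delta>0$, it is the exponentially decaying spline with $\int HB_j+\mu\int H''B_j''=B_j(0)$ for all $j$. If $\delta=0$, it is Silverman's kernel, with Fourier transform $(1+\xi^4)^{-1}$ and $\int H^2=3/(8\sqrt2)$.

**Theorem 2.** *Let $f$ be continuously differentiable near $x_0\in(0,1)$, with $f'(x_0)>0$. Suppose that $\kappa_n=f'(x_0)\sqrt{nh^3}/\sigma\to\kappa\in[0,\infty]$, and that (1) holds if $\kappa>0$.*

- *If $\kappa=0$, then*
$$
n^{1/3}\{\hat f(x_0)-f(x_0)\}\xrightarrow{d}\{4\sigma^2f'(x_0)\}^{1/3}\arg\min_t\{W(t)+t^2\},
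$$
*where $W$ is a two-sided standard Brownian motion.*
- *If $0<\kappa<\infty$, then $\sqrt{nh}\{\hat f(x_0)-f(x_0)\}/\sigma\xrightarrow{d}g(0)$. Here $(g,R)$ is the almost surely unique solution of $\mathcal P(W(t)+\kappa t^2/2)$ with*
$$
|g(t)-\kappa t|+|R(t)|=O(|t|^{1/4})\qquad(|t|\to\infty).\tag{2}
$$
- *If $\kappa=\infty$, suppose that $|f(x)-P(x)|\le C|x-x_0|^s$ for a polynomial $P$ of degree at most three and some $s\in(1,4]$, and that $nh^{2s+1}\to0$. Then no constraint is active within distance $h$ of $x_0$, with probability tending to one, and*
$$
\sqrt{nh}\{\hat f(x_0)-f(x_0)\}/\sigma\xrightarrow{d}N\big(0,\textstyle\int H^2\big).
$$

The transition occurs when $\sigma$ is of order $f'(x_0)\sqrt{nh^3}$. This gives a scale for the observation of Wang et al. (2023) that the constraint matters most at high noise levels.

## 3 Confidence Band

Wang et al. (2023) form pointwise intervals from the $\alpha/2$ and $1-\alpha/2$ quantiles of refitted values $\hat f^\star(x_0)$, keeping $K$ and $\lambda$ fixed. Their nonparametric bootstrap resamples the pairs $(x_i,y_i)$. Their parametric bootstrap, which the generator imitates, uses $y_i^\star=\hat f(x_i)+\hat\sigma z_i$, where the $z_i$ are standard normal and $\hat\sigma^2$ is the residual variance.

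**Theorem 3.** *In the setting of Theorem 1, let $\theta=\infty$ and $c_-\ne c_+$. For every $x_0\in(a,b)$ and $\alpha\in(0,1)$, the coverage probabilities of both percentile intervals tend to zero.*

This failure is caused by bias transported from the edges. It differs from the cube-root inconsistency of the bootstrap studied by Sen, Banerjee and Woodroofe (2010).

Exact flatness supplies a remedy. Let $\hat A$ be the largest interval containing $x_0$ on which $\hat f$ is constant. Let $\hat n$ be the number of design points in $\hat A$, and $\bar y_{\hat A}$ the mean of their responses. For any consistent estimator $\hat\sigma$, define

$$
\mathrm{CI}(x_0)=
\begin{cases}
\bar y_{\hat A}\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt{\hat n},&|\hat A|\ge h,\\[3pt]
\hat f(x_0)\pm z_{1-\alpha/2}\,\hat\sigma\,\{3/(8\sqrt2\,nh)\}^{1/2},&|\hat A|<h.
\end{cases}
$$

**Theorem 4.** *Suppose that $Kh\to\infty$, $\liminf nh^8>0$ and $nh^9\to0$; for example, $\lambda\asymp\sqrt n$ and $K/n^{1/8}\to\infty$. Then $\Pr\{f(x_0)\in\mathrm{CI}(x_0)\}\to1-\alpha$ in each of the following cases.*

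- *The point $x_0$ is interior to a plateau satisfying Assumption 2 with $\beta<3$. In this case $[a+9h,b-9h]\subset\hat A\subset[a,b]$ with probability tending to one.*
- *The function $f$ has four continuous derivatives near $x_0\in(0,1)$, and $f'(x_0)>0$.*

The band needs no refitting and no estimate of $\beta$ or $c_\pm$. On a plateau, its length is asymptotically that of the normal interval one would use if $a$ and $b$ were known.

## 4 Discussions

Ordering the coefficients turns a quadratic smoother into a procedure that selects flat regions. This yields exact recovery and parametric rates, but also a bias that the bootstrap does not remove.

Our results have several limitations. They assume equally spaced knots and a nearly uniform design. When $\theta>0$, Theorem 1 does not cover unpenalized splines, whose behavior at an edge should depend on its position between knots. We have not treated unequal edge exponents, $\beta>3$, or plateaus touching the boundary. Finally, the coverage in Theorem 4 is for fixed $f$ and $x_0$, and we make no claim of uniformity near the edges.

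# Supplementary Material

## A Proof of Proposition 1

Index $B_j$ by its center $\xi_j$, and put $I_j=\sum_{k\ge j}B_k$ and $d_j=\hat\gamma_j-\hat\gamma_{j-1}$. Then $\hat f'=\sum d_jI_j'$. Away from the boundary, $I_j'$ is a probability density supported on $[\xi_{j-2},\xi_{j+1}]$. Define

$$
\mathcal Ld_j=\tfrac13(d_{j-1}+d_{j+1})+\tfrac16(d_{j-2}+d_{j+2})-d_j.
$$

The standard formulas for equally spaced B-splines give

$$
\begin{aligned}
\hat f(\xi_j)-\hat f(\xi_{j-1})&=(d_{j-1}+4d_j+d_{j+1})/6,\\
K^{-3}\textstyle\int\hat f'''I_j'&=\hat f(\xi_{j+1})-3\hat f(\xi_j)+3\hat f(\xi_{j-1})-\hat f(\xi_{j-2})=\mathcal Ld_j.
\end{aligned}\tag{3}
$$

Constants are unconstrained, so $R(1)=0$. With $R_j=\int RI_j'$ and $\lambda_K=\lambda K^3/n$, integration by parts turns the KKT conditions into

$$
\Lambda_j:=R_j-\lambda_K\mathcal Ld_j\ge0,\qquad\Lambda_jd_j=0.\tag{4}
$$

Since $\mathcal Ld_j\ge0$ when $d_j=0$, it follows that

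$$
\lambda_K|\mathcal Ld_j|\le|R_j|.\tag{5}
$$

Choose $j$ such that $x$ lies in the support of $I_j'$, with $d_j>0$ if $x$ is a point of increase. Let $m=\lceil\rho K\rceil$. For $|k-j|\le m+1$, the support of $I_k'$ lies within $6\rho$ of $x$. Also $\lambda_K/m^3\le\rho$. Hence

$$
\frac{\lambda_K}{m^3}\sum_{|k-j|\le m+1}d_k\le\omega(x).\tag{6}
$$

**First statement.** Let $w_k=\{1-(k-j)^2/m^2\}_+^2$. Then $\sum w_k\ge m/2$ and $|\mathcal Lw_k|\le8/m^2$. By (4), the symmetry of $\mathcal L$, and (6),

$$
\sum w_kR_k\ge\lambda_K\sum d_k\mathcal Lw_k\ge-8m\,\omega(x).
$$

So $R_k\ge-16\omega(x)$ for some $|k-j|<m$, and $R_k$ is an average of $R$.

**Second statement.** Suppose that $R_k>r>0$ for all $|k-j|<m$. By (4), $\lambda>0$. For $1\le l\le m$, maximize $e_k=\lambda_Kd_k-r(k-j)^2/2$ over $|k-j|\le l+1$.

The maximum is at least $e_j>0$, so $d_k>0$ at a maximizer. If that maximizer had $|k-j|<l$, then $\mathcal Le_k=R_k-r>0$, which is impossible at a maximum. Thus $\lambda_Kd_k\ge rl^2/2$ for some $k$ with $|k-j|\in\{l,l+1\}$.

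Sum over $l$, noting that each $k$ occurs at most twice. By (6), $r\le12\omega(x)$. Therefore $\min_{|k-j|<m}R_k\le12\omega(x)$. ∎

## B Basic Properties of the Fit

### B.1 Reduction to deterministic sequences

Let $\mathbb W_n(x)=n^{-1/2}\sum_{x_i\le x}\varepsilon_i$. For Theorem 2 we also use $W_n(t)=\ell^{-1/2}\{\mathbb W_n(x_0+\ell t)-\mathbb W_n(x_0)\}$, where $\ell=n^{-1/3}$ if $\kappa=0$ and $\ell=h$ otherwise. Both converge to Brownian motions by Donsker's theorem. Kolmogorov's inequality on dyadic intervals shows that $\sup_t|W_n(t)|/(1+|t|)$ is tight.

It suffices to prove each limit along a subsequence of any given subsequence. By the extended Skorokhod coupling (Kallenberg, 2002, Corollary 6.12), we may realize the data so that, almost surely,

$$
\mathbb W_n\to\mathbb W,\qquad W_n\to W,\qquad|W_n(t)|\le C(1+|t|),\qquad n^{-1}\textstyle\sum\varepsilon_i^2\to1.\tag{7}
$$

The first convergence is uniform and the second is locally uniform. For data-dependent tuning in Theorem 1, we include $h$, $Kh$ and $\sqrt nh^{\beta+1}$ in the coupling.

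We now fix a sample point. Constants may depend on it, but not on $n$. Write

$$
Y(x)=n^{-1}\textstyle\sum_{x_i\le x}y_i,\qquad G=Y-R,\qquad N(x)=\nu([0,x]).
$$

We use the following elementary characterization several times.

**(M)** Let $G=\int g$ be a continuous convex minorant of a continuous function on a compact interval. If it touches the function at both endpoints and at all points of increase of $g$, it is the greatest convex minorant.

### B.2 Consistency and growth

**Lemma 1.** *If $n^{-1}\sum y_i^2$ is bounded and $Y(x)\to\int_0^xf$ uniformly, then $\hat f\to f$ at every continuity point of $f$ in $(0,1)$.*

*Proof.* Optimality under scaling of $\hat f$ gives $\sum\hat f(x_i)^2\le\sum y_i^2$. Hence $\hat f$ is bounded on compact subsets of $(0,1)$, and $|G(x)-G(x')|\le C|N(x)-N(x')|^{1/2}$. Along subsequences, $G$ converges uniformly to a continuous convex function.

By Proposition 1 and $R(1)=0$, this limit satisfies (M) for the convex function $\int_0^xf$, and so equals it. Monotonicity gives convergence of $\hat f$. ∎

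Let $A$ be a compact interval, possibly a point, and let $D(x)$ be the signed distance from $x$ to $A$. From now on $\rho=\max(h,n^{-1/2})$.

**Lemma 2.** *Fix $\beta\ge1$ and $c,T_1>0$, with $\{|D|\le T_1\}\subset[0,1]$. Let $\rho\le\ell\to0$. Suppose that, after a constant is added to $Y$,*

$$
c|D|^{\beta+1}-\ell^{\beta+1}\le Y\le c^{-1}|D|^{\beta+1}+\ell^{\beta+1}\qquad\text{on }\{|D|\le T_1\}.\tag{8}
$$

*Suppose also that $|\hat f|\le1/c$ on this set, and that $\pm\hat f\ge c$ at $D=\pm T_1/8$. Then, for large $n$ and $|D|\le T_1$,*

$$
|\hat f|\le C(|D|+\ell)^\beta,\qquad|R|\le C(|D|+\ell)^{\beta+1},\qquad\int_A|\hat f|\,d\nu\le C\ell^{\beta+1}.
$$

*Moreover, $\operatorname{sign}(D)\hat f\ge|D|^\beta/C$ when $C\ell\le|D|\le T_1$.*

*Proof.* Enlarging $\ell$, we may assume $\ell\ge L\rho$ for a large constant $L$. Put $Y_z=Y-zN$ and $G_z=G-zN$.

If $\tau$ is a point of increase with $\hat f(\tau)=z$, then $\tau$ minimizes $G_z$, and $G_z$ varies by at most $C\omega(\tau)$ within $6\rho$ of $\tau$. For any $x$, Proposition 1 therefore gives $\tau'$ and $x'$, within $6\rho$ of $\tau$ and $x$, such that

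$$
Y_z(\tau')+\{G_z(x')-G_z(\tau)\}\le Y_z(x')+C\omega(\tau)+C\omega(x).\tag{9}
$$

The term in braces is nonnegative.

Take $z=0$, so that $|D(\tau)|\le T_1/8$. Put $T_0=|D(\tau)|+\ell$ and $m(T)=\max_{|D|\le T}|\hat f|$. For $T_0\le T\le T_1/4$, take $|D(x)|=3T$ on the side where $m(T)$ is attained. The term in braces is then at least $Tm(T)/2$, so

$$
m(T)\le CT^\beta+(C/L)\,m(4T).
$$

Choose $L$ with $4^\beta C/L\le1/2$. Since $m(T)/T^\beta$ is bounded on $[T_1/4,T_1]$, taking suprema gives $m(T)\le CT^\beta$ on $[T_0,T_1]$.

Next take $x\in A$ in (9). This gives $c|D(\tau')|^{\beta+1}\le C\ell^{\beta+1}+C\rho T_0^\beta$, whence $T_0\le C\ell$. The bound on $|\hat f|$ follows. Taking $D(x)=\pm3T_0$ in (9) bounds $\int_A|\hat f|\,d\nu$.

The oscillation of $R=Y-G$ on $\{|D|\le T\}$ is now at most $C(T+\ell)^{\beta+1}$. Both parts of Proposition 1, applied at $\tau$, then give the bound on $|R|$.

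Finally, suppose that $\hat f<z=\epsilon T^\beta$ at $D=T$, where $\ell\le T\le T_1/8$. If $\epsilon$ is small, level $z$ is reached at a point of increase with $D=T'\in[T,T_1/8]$. Taking $x$ to be the right end of $A$ in (9) yields

$$
(2^{-\beta-1}c-3\epsilon)\,T'^{\beta+1}\le C\ell\,T'^\beta.
$$

For a small fixed $\epsilon$, this forces $T\le C\ell$. The left side is symmetric, and $|D|\ge T_1/8$ is covered by hypothesis. ∎

In all applications below, the two hypotheses on $\hat f$ follow from Lemma 1, so we only check (8).

### B.3 Local limits

For a center $z_n$, a level $m_n$ and a vertical unit $r>0$, put

$$
g_n(t)=\frac{\hat f(z_n+ht)-m_n}{r},\qquad R_n(t)=\frac{R(z_n+ht)}{hr},\qquad Y_n(t)=\frac{Y_{m_n}(z_n+ht)-Y_{m_n}(z_n)}{hr}.
$$

**Lemma 3.** *Suppose that $h\ge n^{-1/2}$, $z_n$ stays away from $0$ and $1$, $g_n$ and $R_n$ are locally bounded, and $Y_n$ converges locally uniformly to a continuous $Y_\infty$. Along a subsequence satisfying (1) at $z_n$, the pair $(g_n,R_n)$ converges locally uniformly to a solution of $\mathcal P(Y_\infty)$. The limit satisfies Proposition 1 with $\rho=1$. If the limit is $g(t)=t$, then eventually no constraint is active on any given bounded range of $t$.*

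*Proof.* By Helly's theorem, a subsequence of $g_n$ converges almost everywhere. The rescaled design measure converges to Lebesgue measure, so $R_n$ converges locally uniformly along a further subsequence.

If $\delta>0$, the spline coefficients converge, and (4) passes to the limit.

Suppose that $\delta_n=1/(Kh)\to0$. By (3) and (5), the third divided differences of $g_n$ at the knots are locally bounded. Hence the knot values and their first two divided differences converge locally uniformly, and $g''$ is locally Lipschitz. Monotonicity gives convergence between knots. The step function with values $\Lambda_j$ converges weakly to $R-g'''$, which is therefore nonnegative.

If a rescaled increment $d_j$ is zero, (3) shows that the corresponding first difference of knot values is at most $\mathcal Ld_j/2=O(\delta_n^3)$. So on compact subsets of $\{g'>0\}$, eventually $d_j>0$ and $\Lambda_j=0$.

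In both cases, every point of increase of $g$ is a limit of points of increase of $g_n$. Thus Proposition 1 passes to the limit. ∎

When $\delta=0$, any solution has $|g'''|\le|R|$, because $g'''=0$ almost everywhere on $\{g'=0\}$. For two solutions with the same $Y$, put

$$
v=g_1-g_2,\qquad V=R_1-R_2,\qquad\Xi=V^2+v'^2.
$$

Since $V'=-v$ and $V-v'''=\Lambda_1-\Lambda_2$, we obtain

$$
\tfrac12\Xi''=v^2+v''^2+\Lambda_1g_2'+\Lambda_2g_1'\ge0.\tag{10}
$$

## C Proof of Theorem 1

We normalize $f$ to vanish on $A=[a,b]$.

### C.1 The edge problem

Let $p$ be non-decreasing and locally Lipschitz, vanish near $-\infty$, and satisfy $p'(t)\sim\beta t^{\beta-1}$ as $t\to\infty$. An *edge solution* for $p$ is a solution of $\mathcal P(\int p)$ with $\delta=0$ such that $g$ is integrable at $-\infty$, while $g=O(t^\beta)$ and $R=o(t^{\beta+1})$ at $+\infty$.

**Lemma 4.** *There is at most one edge solution. It satisfies $g(-\infty)=0$ and $0\le R(-\infty)<\infty$.*

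*Proof.* Integrability and monotonicity give $g(-\infty)=0$ and a finite limit $R(-\infty)$. Since $|g'''|\le|R|$, the derivatives $g'$ and $g''$ are bounded near $-\infty$ by interpolation. Averaging $R\ge g'''$ over long intervals gives $R(-\infty)\ge0$.

To control the other end, let $g_0=H*p$ and $R_0=g_0'''$. Then $g_0'\sim\beta t^{\beta-1}$, so this pair satisfies Definition 1, with $\Lambda_0=0$, on a right half-line. Form $v$, $V$ and $\Xi$ from $(g,R)$ and $(g_0,R_0)$. On that half-line $\Xi$ is convex. Also $\Xi=o(t^{2\beta+2})$, because $V$, $v$ and $v'''$ are all $o(t^{\beta+1})$.

Suppose that $\Xi$ is unbounded, and hence eventually increasing. For large $T$,

$$
\int_T^{2T}\Xi''\le\Xi'(2T)\le\Xi(3T)/T.
$$

So some unit interval $I\subset[T,2T]$ has $e:=\int_I\Xi''\le2\Xi(3T)/T^2$. By (10), $|v|+|v'|\le C\sqrt e$ on $I$, and $\int_I\Lambda\le CeT^{1-\beta}$. Integrate $V=v'''+\Lambda$ against a smooth probability density supported in $I$, and use $V'=-v$. This gives $|V|\le C(\sqrt e+eT^{1-\beta})$ on $I$. Therefore

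$$
\Xi(T)\le C\,\Xi(3T)\big\{T^{-2}+\Xi(3T)\,T^{-2\beta-2}\big\}=o(\Xi(3T)).
$$

This contradicts polynomial growth, so $\Xi$ is bounded at $+\infty$.

The function $\Xi$ formed from any two edge solutions is thus bounded and convex on $\mathbb R$, hence constant. By (10), $g_1=g_2$. Then $R_1-R_2$ is a constant, which vanishes where $g_1'>0$. ∎

**Lemma 5.** *For $p(t)=t_+^\beta$ with $1\le\beta\le3$, an edge solution $g_\beta$ exists. Put $t_*=-(3-\beta)\pi/(2\sqrt2)$. Then $g_\beta=0$ and $R=\eta$ on $(-\infty,t_*]$, while $g_\beta'>0$ on $(t_*,\infty)$. Also $g_\beta'(t)\sim\beta t^{\beta-1}$.*

*Proof.* Factor $1+\partial^4=(\partial^2+\sqrt2\partial+1)(\partial^2-\sqrt2\partial+1)$. The first factor has the fundamental solution

$$
k(u)=\sqrt2\,e^{-u/\sqrt2}\sin(u/\sqrt2)\,\mathbf 1_{u>0}.
$$

Thus $q_0(t)=\int_0^\infty k(u)p(t+u)\,du$ is twice continuously differentiable and solves $(\partial^2-\sqrt2\partial+1)q_0=p$.

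For $t\le0$, evaluating the gamma integral gives

$$
q_0^{(j)}(t)=\sqrt2\,\Gamma(\beta+1)\,e^{t/\sqrt2}\sin\Big(\frac{(\beta+1-j)\pi}4-\frac t{\sqrt2}\Big),\qquad j=0,1,2.
$$

Hence $q_0(t_*)=0$, $q_0'(t_*)=\eta$, and $q_0''\ge0$ on $[t_*,0]$.

For $t>0$, rotate the contour by $\zeta=e^{i\pi/4}$ to obtain

$$
q_0''(t)=\sqrt2\,\beta(\beta-1)\int_0^\infty e^{-u}\operatorname{Im}\{\zeta(t+\zeta u)^{\beta-2}\}\,du\ge0.
$$

The sign holds because the expression in braces has argument in $[0,\pi/2]$. Therefore $q=q_0\mathbf 1_{t>t_*}$ is convex, and $q'$ jumps by $\eta$ at $t_*$.

Set $g_\beta=k*q$, which vanishes for $t\le t_*$. For $u>0$,

$$
\Phi(u):=\int_0^uk=1-e^{-u/\sqrt2}\{\cos(u/\sqrt2)+\sin(u/\sqrt2)\}>0.
$$

So $g_\beta'(t)=\int_{[t_*,t]}\Phi(t-u)\,dq'(u)>0$ for $t>t_*$.

By construction, $g_\beta+g_\beta''''$ equals $p$ plus a point mass $\eta$ at $t_*$. Hence $R=g_\beta'''+\eta\mathbf 1_{t<t_*}$ is continuous, with $R'=p-g_\beta$ and $\Lambda=\eta\mathbf 1_{t<t_*}$. The growth statements follow from $g_\beta=H*p+\eta H(\cdot-t_*)$. ∎

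### C.2 The interior of the plateau

**Lemma 6.** *Let $a'\to a$ and $b'\to b$, and let $S=S_n>0$. Suppose the following.*

1. *On $[a'-6\rho,b'+6\rho]$, uniformly, $\rho|\hat f|=o(S)$ and $Y$ varies by $o(S)$ over distances $6\rho$.*
2. *$R(a')/S\to e_-\ge0$ and $R(b')/S\to e_+\ge0$.*
3. *Up to an additive constant, $Y/S\to\mathcal Y$ uniformly on $[a',b']$, where $\mathcal Y$ is continuous. If $e_-=e_+=0$, an additional nonnegative term that vanishes on $[a,b]$ is allowed in $Y/S$.*

*Let $\tilde{\mathcal Y}$ be $\mathcal Y$ on $[a,b]$ with its end values lowered by $e_-$ and $e_+$, and let $\mathcal C$ be its greatest convex minorant. Then $\hat f(x)/S\to\mathcal C'(x)$ at every $x\in(a,b)$ where $\mathcal C$ is differentiable.*

*If $\mathcal Y$ lies strictly above the chord joining the lowered endpoints throughout $[a,b]$, then $\hat f$ is eventually constant on $[a',b']$.*

*Proof.* By Proposition 1 and condition 1, uniformly on $[a',b']$,

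$$
R\ge-o(S),\qquad R\le o(S)\text{ at points of increase}.\tag{11}
$$

Let $\tilde Y$ equal $Y$ on $(a',b')$ and $G$ at the endpoints. For real $z$, let $\tau$ be the first point of $[a',b']$ where $\hat f\ge zS$, or $b'$ if there is none. Then $\tau$ minimizes $G-zSN$, and it is either an endpoint or a point of increase. By (11), it minimizes $\tilde Y/S-zN$ up to $o(1)$.

Conditions 2 and 3 give $\liminf\tilde Y(u_n)/S\ge\tilde{\mathcal Y}(u)$ whenever $u_n\to u\in[a,b]$, with convergence for some such sequence. Hence every limit point of $\tau$ minimizes $\tilde{\mathcal Y}(u)-zu$. These minimizers lie to the right of $x$ if $z>\mathcal C'(x)$, and to its left if $z<\mathcal C'(x)$. This proves the first claim.

Since $G$ is a convex function of $N$, the function $G/S$ lies below the limiting chord up to $o(1)$. Under the last hypothesis, $R/S$ is therefore bounded away from zero on $[a',b']$. By (11), this interval contains no point of increase. ∎

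### C.3 The case $\theta=0$

By (7) and Assumption 2, (8) holds with $\ell=Cn^{-1/(2\beta+2)}$. Here $\rho=o(\ell)$. The two bounds on $\hat f$ in Lemma 2 provide points of increase $a'\le a$ and $b'\ge b$ within $C\ell$ of $A$.

Take $S=\sigma/\sqrt n$. Since $\rho\ell^\beta=o(S)$, condition 1 of Lemma 6 holds. By (11), condition 2 holds with $e_\pm=0$. Condition 3 holds with $\mathcal Y=\mathbb W$, the signal supplying the nonnegative term.

Almost surely, $\mathcal C$ is not affine, so $\hat f$ is eventually non-constant on $[a+9h,b-9h]$. Also $\mathcal C$ is almost surely differentiable at $x_0$, because the law of the iterated logarithm excludes a supporting line of $\mathbb W$ at a fixed point. This proves the theorem for $\theta=0$.

### C.4 The case $\theta>0$

Now $\rho=h$, $\delta=0$, and (8) holds with $\ell=Ch$. Take $S=h^{\beta+1}$. Apply Lemma 3 with center $b$, level $0$ and $r=c_+h^\beta$. By (7), the noise in $Y$ varies by $o(n^{-1/2})=o(S)$ over distances $O(h)$. Hence $Y_n(t)\to\int_0^tu_+^\beta du$.

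By Lemma 2, any limit $g$ is integrable at $-\infty$ and has exact order $t^\beta$ at $+\infty$. To see that $R=o(t^{\beta+1})$, consider $g(Tt)/T^\beta$ and $R(Tt)/T^{\beta+1}$ as $T\to\infty$. Subsequential limits $\bar g$ and $\bar R$ on $[0,\infty)$ satisfy

$$
\bar R(t)=\int_0^t\{u^\beta-\bar g(u)\}\,du.
$$

By Proposition 1, $\bar R$ is nonnegative and vanishes at the points of increase of $\bar g$, which form an unbounded set. By (M), $\bar R=0$.

Every limit is therefore an edge solution, and equals $g_\beta$ by Lemmas 4 and 5. The reflection $(x,y)\mapsto(1-x,-y)$ gives the same conclusion at $a$ and preserves the sign of $R$. Since $t_*>-3$, we obtain

$$
\sup_{[a+3h,\,b-3h]}|\hat f|=o(h^\beta),\qquad\frac{R(a+9h)}S\to\eta c_-,\qquad\frac{R(b-9h)}S\to\eta c_+.
$$

Lemma 6 applies with $a'=a+9h$, $b'=b-9h$, $e_\pm=\eta c_\pm$ and $\mathcal Y=\mathbb W/\theta$.

If $\theta=\infty$, then $\mathcal Y=0$ lies strictly above the chord, whose slope is $\eta(c_--c_+)/(b-a)$. This gives exact flatness and the bias.

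If $\theta<\infty$, multiplying by $\theta$ gives the stated limit law, with differentiability at $x_0$ as in Section C.3. The fit is eventually constant on $[a',b']$ if $\mathcal Y$ lies strictly above the chord. It is eventually non-constant if $\mathcal Y$ goes below the chord, since $\mathcal C$ is then not affine.

A Brownian bridge of length $b-a$ stays above the line from $-u$ to $-v$, where $u,v>0$, with probability $1-e^{-2uv/(b-a)}$ (Doob, 1949). This is continuous in $(u,v)$, so touching without crossing has probability zero. Taking $u=\theta\eta c_-$ and $v=\theta\eta c_+$ completes the proof. ∎

## D Proof of Theorem 2

Normalize $f(x_0)=0$. When $\kappa<\infty$, (7) and Young's inequality give (8) with $A=\{x_0\}$, $\beta=1$ and $\ell=Cn^{-1/3}$.

### D.1 The case $\kappa=0$

Rescale both axes by $n^{-1/3}$. By Lemma 2, the rescaled fits are locally bounded, and their subsequential limits tend to $\pm\infty$ at $\pm\infty$. The rescaled cumulative residuals converge locally uniformly along subsequences.

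Since $\rho=o(n^{-1/3})$, Proposition 1 shows that the limiting residual is nonnegative and vanishes at points of increase. By (M), each limit is the slope of the greatest convex minorant of $\sigma W(t)+f'(x_0)t^2/2$. This slope is almost surely continuous at $0$. Its value there has the stated law, by the usual switching relation and Brownian scaling.

### D.2 The case $0<\kappa<\infty$

Lemma 3 with $r=\sigma/\sqrt{nh}$ gives subsequential limits solving $\mathcal P(W+\kappa t^2/2)$. By Lemma 2, $g(t)/t$ is bounded away from $0$ and $\infty$ for large $|t|$. It remains to prove (2) and uniqueness, which identify all these limits as the same function of $W$.

**Growth.** Almost surely, $|W(t)-W(t')|\le C(1+|t-t'|)T^{1/8}$ for all $T\ge1$ and $|t|,|t'|\le T$. Let $u=g-\kappa t$. Suppose that $|u|\le CT^q$ on $[-T,T]$ for all $T\ge1$, where $1/8\le q\le1$. This holds initially with $q=1$. By Proposition 1, $R\ge-CT^q$ on $[-T,T]$, and $R\le CT^q$ at points of increase there.

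Suppose that $|t|\le T$ and $U=u(t)>0$. Let $\tau$ be the left end of the level set of $g$ containing $t$, and put $t_1=t+U/(2\kappa)$. Then $\tau$ is a point of increase, $|\tau|+|t_1|\le CT$, and $u\ge U/2$ on $[\tau,t_1]$. Thus

$$
(t_1-\tau)\frac U2\le W(t_1)-W(\tau)+R(\tau)-R(t_1)\le C(1+t_1-\tau)T^{1/8}+CT^q.
$$

Since $t_1-\tau\ge U/(2\kappa)$, this gives $U\le C(T^{1/8}+T^{q/2})$. Negative values are treated symmetrically.

Three iterations give $|u|\le CT^{1/8}$. Every $t\in[-T,T]$ is then within $CT^{1/8}$ of a point of increase, so $|R(t)|\le CT^{1/4}$. This proves (2).

**Uniqueness.** Consider two solutions satisfying (2). If $\delta=0$, interpolation gives $\Xi=O(|t|^{1/2})$. Being convex, $\Xi$ is constant, and (10) gives $g_1=g_2$.

If $\delta>0$, let $v_j$ and $L_j$ be the differences of the coefficients and of the multipliers. Both are $O(|j|^{1/4})$. The banded Toeplitz matrix $Q_{jk}=\int B_jB_k+\mu\int B_j''B_k''$ is bounded below by a positive multiple of the identity. Definition 1 gives

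$$
(Qv)_j=L_j-L_{j+1},\qquad L_j(v_j-v_{j-1})\le0.
$$

Let $\chi_j=(1-|j|/M)_+$. Summation by parts yields

$$
\langle\chi v,Q\chi v\rangle\le\sum_jL_jv_{j-1}(\chi_j^2-\chi_{j-1}^2)-\frac12\sum_{j,k}Q_{jk}v_jv_k(\chi_j-\chi_k)^2.
$$

Use $|\chi_j^2-\chi_{j-1}^2|\le2\chi_{j-1}/M+M^{-2}$ and Young's inequality to obtain

$$
\|\chi v\|_2^2\le CM^{-2}\sum_{|j|\le M+3}(L_j^2+v_j^2)=O(M^{-1/2}).
$$

Hence $v=0$. In both cases, complementarity then determines the constant in $R$.

The arguments of this subsection also apply when $W$ is replaced by zero.

### D.3 The case $\kappa=\infty$

Put $M_n=\kappa_n^{1/4}$. Since $\kappa_n=O(h^{-3})$, we have $M_nh\to0$.

**The constraints are inactive.** Take any $z_n$ within $M_nh$ of $x_0$. By (7), the noise in $Y(x)-Y(z_n)$ is at most

$$
C\kappa_n^{-1}\big(M_nh^2+h|x-z_n|\big)=o\big(h^2+h|x-z_n|\big).
$$

After $f(z_n)$ is subtracted from the data, (8) therefore holds with $A=\{z_n\}$, $\beta=1$ and $\ell=Ch$. Apply Lemma 3 with $r=hf'(x_0)$. Every limit solves $\mathcal P(t^2/2)$, and is $g(t)=t$ by Section D.2.

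As $z_n$ was arbitrary, eventually no constraint is active within $M_nh$ of $x_0$, and $|\hat f-f|\le h$ there.

**The linear limit.** We use the scaling argument of Simon (1997). Let $r=\sigma/\sqrt{nh}$ and $u_n(t)=(\hat f-P)(x_0+ht)/r$. Then $|u_n|\le CM_n^4$ on $[-M_n,M_n]$. Since $P'''$ is constant, (4) becomes

$$
\mu_n\int u_n'''I_j'=\int\Big\{c_n+F_n(t)-\int_0^tu_n\,d\nu_n\Big\}I_j'(t)\,dt\tag{12}
$$

on this range. Here $\mu_n=\lambda/(nh^4)$, $\nu_n$ is the rescaled design measure, $c_n$ is a constant, and $F_n=W_n+o(1)(1+|t|)^5$.

Solutions of (12) are locally equicontinuous whenever $u_n$ and $F_n$ are locally bounded. This is immediate if $\delta>0$. If $\delta=0$, the left side of (12) is a third divided difference of knot values, up to a constant factor. Summing against a smooth bump bounds $c_n$, and hence bounds these differences. First differences of knot values are then $O(\delta_n)$. By (3), the coefficient increments satisfy $|d_j|\le C\delta_n+\frac12\max|d_{j\pm1}|$. Iterating $\lfloor1/\delta_n\rfloor$ times gives $d_j=O(\delta_n)$, as required.

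Let $\Theta_n=\max_{|t|\le M_n}|u_n(t)|/(1+|t|)^5$, attained at $t_n$. Suppose that $\Theta_n\to\infty$ along a subsequence. Then $t_n=o(M_n)$, and $u_n(t_n+t)/u_n(t_n)$ is bounded by $(1+|t|)^5$. It satisfies (12) with a forcing term tending to zero.

A subsequential limit equals $1$ at the origin. It solves $u+u''''=0$ if $\delta=0$, and has coefficients in the kernel of $Q$ if $\delta>0$. Both operators have exponentially decaying convolution inverses, so neither equation has a nonzero solution of polynomial growth. Hence $\Theta_n$ is bounded.

It follows that $u_n$ converges to the unique polynomially bounded solution of

$$
\int uw+\mu\int u''w''=\int w\,dW.
$$

Here $u$ and the compactly supported test functions $w$ are splines if $\delta>0$, and the $w$ are smooth if $\delta=0$. Exponential decay allows us to take $w=H$, which gives $u(0)=\int H\,dW$. ∎

## E Proof of Theorem 3

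Normalize $f=0$ on $A$, and put $S=h^{\beta+1}$ and $\Delta=(c_--c_+)/(b-a)\ne0$. We show that $\hat f^\star(x_0)/S$ converges in probability to a nonzero constant. By Markov's inequality, the proportion of bootstrap values having the sign of that constant then tends to one, so the percentile interval excludes $0$.

**Nonparametric bootstrap.** For $\theta=\infty$, the proof of Theorem 1 used only three facts about the design and the noise: Assumption 1, boundedness of $n^{-1}\sum y_i^2$, and a uniform $o(S)$ bound on the noise in $Y$.

All three hold in probability for the resample. The first follows from Bernstein's inequality and a union bound over intervals, and the second from Markov's inequality. The third follows from Kolmogorov's inequality, conditionally on the multiplicities. Hence $\hat f^\star(x_0)/S\to\eta\Delta$.

**Parametric bootstrap.** Since $\hat\sigma=O_p(1)$, the bootstrap noise in $Y^\star$ is uniformly $o_p(S)$. We again argue pathwise along subsequences. Lemma 1 applies to $y^\star$, and the conclusions of Lemma 2 for $\hat f$ give (8) for $Y^\star$ with $\ell=Ch$.

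By Section C.4, the rescaled bootstrap signal at each edge converges to $p=g_\beta$. This function satisfies the conditions of Section C.1. Repeating the argument of Section C.4 shows that, at both edges, the rescaled bootstrap fit converges to the unique edge solution for this $p$. Let $\eta^\star\ge0$ be its value of $R(-\infty)$.

Take $a'=a+M_nh$ and $b'=b-M_nh$, where $M_n\to\infty$ sufficiently slowly. Since $\hat f$ is constant on $[a+9h,b-9h]$, Lemma 6 applies with $\mathcal Y(x)=\eta\Delta x$ and $e_\pm=\eta^\star c_\pm$. The minorant is the chord, so

$$
\hat f^\star(x_0)/S\to(\eta+\eta^\star)\Delta\ne0.\qquad∎
$$

## F Proof of Theorem 4

In the first case, $2\beta+2<8$ gives $\theta=\infty$. By Theorem 1, $\hat A\supset[a+9h,b-9h]$ with probability tending to one.

Since $\beta<3$, Lemma 5 gives $t_*<0$, and hence $g_\beta(0)>0=g_\beta(-9)$. By Section C.4, eventually $\hat f(b)>\hat f(b-9h)$, and similarly $\hat f(a)<\hat f(a+9h)$. Thus $\hat A\subset[a,b]$, so $\bar y_{\hat A}-f(x_0)$ is an average of errors only. By (7),

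$$
\frac{\sqrt{\hat n}\,\{\bar y_{\hat A}-f(x_0)\}}{\sigma}\to\frac{\mathbb W(b)-\mathbb W(a)}{\sqrt{b-a}}\sim N(0,1).
$$

In the second case, Theorem 2 applies with $\kappa=\infty$, $\delta=0$ and $s=4$. It gives $\hat A=\{x_0\}$ with probability tending to one, and a normal limit with variance $3/(8\sqrt2)$.

Slutsky's theorem completes the proof in both cases. ∎
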